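# Converse Bounds for Convex Containment of Exact SIR Processes on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura and Preciado contain the stochastic susceptible-infected-removed (SIR) process on a network by minimizing a linear upper bound on the expected number of infections. We prove that the same expression becomes a *lower* bound once the infection rates are divided by an explicit factor. Whenever their stability condition holds, the factor $(1+2\sqrt g)^2$ suffices, where $g$ is the largest value that the bound assigns to a source–target pair. On an undirected network with one initially infected node and reproduction number $r\le1$, the factor $1+\eta r$ suffices, where $\eta$ measures heterogeneity and equals one for identical agents. In the worst case, no bound computed by a geometric program, of any size, improves the second factor, or reduces the excess of the first factor over one by more than an absolute constant factor.

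## I. Introduction

The SIR process on a network of $n$ agents is a Markov process with $3^n$ states, so containment strategies are usually designed for a simpler surrogate. Ogura and Preciado [1] bound the expected number $\lambda$ of new infections by the total output $\hat\lambda$ of an $n$-state linear system. They then minimize $\hat\lambda$ by geometric programming. The resulting allocation is safe for the exact process, but they give no guarantee on its cost. How much can be lost by using $\hat\lambda$, and could a better geometric program lose less?

Upper bounds of this kind are well studied [2]–[5], while less is known in the opposite direction. The spectral bounds in [3] are matched on particular graphs. Khim, Jog, and Loh [4] quantify the gap between their bounds for the linear threshold model; for independent cascades, their lower bound uses paths of maximum weight. Abbe, Kulkarni, and Lee [5] obtain a lower bound from an acyclic subnetwork and assess its tightness by simulation. Two-sided estimates are available for percolation on trees [6] and on high-dimensional lattices [7]. To our knowledge, no earlier result bounds $\lambda$ from below by $\hat\lambda$ itself on general networks.

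This paper proves inequalities of the form
$$\hat\lambda(\beta/c)\le\lambda(\beta)\le\hat\lambda(\beta),$$
where $\beta$ is the vector of infection rates. With $g$, $r$, and $\eta$ as defined in Section II, the results are as follows.

1. Under the stability condition of [1], one can take $c=(1+2\sqrt g)^2$, for all rates and all sets of initially infected nodes.
2. With one initially infected node, one can take $c=\max(1,r)+\eta r$, with no stability assumption. In particular, for identical agents with $r\le1$, halving the infection rates turns the upper bound into a lower bound.
3. Any other geometric-programming bound that satisfies such inequalities, at $\beta$ and at all its smaller multiples, needs $c\ge1+\max(g,\sqrt g/4)$ on some networks and $c\ge1+\eta r$ on some networks.

Thus the first factor has the optimal order for both small and large $g$, and the second is exactly optimal for $r\le1$.

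The first proof starts from a one-node, directed analogue of the reversed Simon–Lieb inequality of Duminil-Copin and Panis [7], which rests on the tree-graph bound of Aizenman and Newman [8]. The new step is to slow the epidemic slightly, so that the error term is dominated by a resolvent, and then to invert the resulting inequality with nonnegative coefficients. The second proof compares a depth-first search with the classical loop-erasure formula [9].

Section II describes the model and states the problem. Sections III and IV prove the converse bounds without and with isolation. Section V gives the extremal examples.

### A. Mathematical Preliminaries

Inequalities between matrices are entrywise. We write $\rho(\cdot)$ for the spectral radius, $e_i$ for the canonical basis vectors, and $\mathbf 1$ for the all-ones vector. The principal submatrix of $M$ on a set $X$ is $M_X$. For $M\ge0$, let
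$$\Gamma(M)=\sum_{j\ge1}M^j,\qquad M(u,X)=\sum_{v\in X}M_{uv}.$$
The weight $M(\gamma)$ of a walk $\gamma$ is the product of the entries of $M$ along it. A *path* is a walk without repeated nodes.

A *contact graph* is a random set of open arcs on a finite node set, such that the sets of arcs leaving different nodes are independent. Let $\pi_u(X)$ be the probability that $u$ has an open arc into $X$. We write $u\leadsto t$ if there is an open path from $u$ to $t$, possibly of length zero. The following comparison is due to Kuulasmaa [10].

**Lemma 1.1.** *If two contact graphs satisfy $\pi_u(X)\ge\pi'_u(X)$ for all $u$ and all $X\not\ni s$, then $\Pr(s\leadsto t)\ge\Pr'(s\leadsto t)$.*

*Proof.* Delete the arcs into $s$, and change the law of one node $u$ at a time. Given the arcs of the other nodes, either the event $s\leadsto t$ is decided, or it says that $u$ has an open arc into the set of nodes that reach $t$ while avoiding $u$. ∎

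A geometric program is convex in the logarithms of its variables [11]. Hence, if some variables are held fixed, the logarithm of its optimal value is a convex function of their logarithms.

## II. SIR Model and the Linear Bound

### A. SIR Model

Consider an undirected graph with adjacency matrix $A=(a_{uv})$. A susceptible node $v$ is infected at rate $\beta_v>0$ by each infected neighbor, and an infected node $u$ is removed at rate $\delta_u>0$. Initially, a set $\mathcal S$ of $k\ge1$ *seeds* is infected and all other nodes are susceptible. For $t\notin\mathcal S$, let $\tau_t$ be the probability that $t$ is ever infected, so that $\lambda=\sum_{t\notin\mathcal S}\tau_t$.

Merge the seeds into one node $s$. Define a matrix $Q$ whose column $s$ is zero and whose other entries are
$$Q_{uv}=\frac{a_{uv}\beta_v}{\delta_u},\qquad Q_{sv}=\sum_{i\in\mathcal S}\frac{a_{iv}\beta_v}{\delta_i}\qquad(u,v\notin\mathcal S).$$
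The *linear bound* is
$$\hat\tau_t=\Gamma(Q)_{st},\qquad \hat\lambda=\sum_{t\notin\mathcal S}\hat\tau_t .$$
We display only the dependence on $\beta$. Both $\tau_t$ and $\hat\tau_t$ are nondecreasing in $\beta$.

Let $B=\operatorname{diag}(\beta)$ and $D=\operatorname{diag}(\delta)$. Let $I(0)$ be the indicator vector of $\mathcal S$, and let $J=\operatorname{diag}(\mathbf 1-I(0))$. The stability condition of [1] is that $JBA-D$ be Hurwitz, which is equivalent to $\rho(Q)<1$. A Neumann series then gives
$$\hat\lambda=-\mathbf 1^\top D(JBA-D)^{-1}I(0)-k .$$
By [1, Lemma 1.1], the inequalities of [1, Proposition 3.1] are feasible for a control level $\bar\lambda$ if and only if
$$\rho(Q)<1\quad\text{and}\quad\hat\lambda<\bar\lambda. \tag{1}$$

Our results use three parameters:
$$g=\max_{u,v}\Gamma(Q)_{uv},\qquad r=\rho(BAD^{-1}),\qquad \eta=\max_{u,v}\sqrt{\frac{\beta_u\delta_u}{\beta_v\delta_v}} .$$
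The number $g$ is finite exactly when the stability condition holds. It is small when no single source has much influence on any single target. For example, if the entries of $Q$ are at most $p$ and its row sums are at most $1-\epsilon$, then $g\le p/\epsilon$.

**Problem 2.1.** *Find a small $c\ge1$ such that $\hat\lambda(\beta/c)\le\lambda(\beta)$. Determine whether another convex upper bound on $\lambda$ admits a smaller $c$.*

We use the standard percolation representation [10], [12]. Draw the infectious period of each node $u$, and open the arc $u\to v$ if an independent Poisson process of rate $a_{uv}\beta_v$ has a point during that period. The nodes ever infected are those reachable from $\mathcal S$. Deleting the arcs into $\mathcal S$ and merging the seeds gives a contact graph with $\tau_t=\Pr(s\leadsto t)$ and
$$\frac{x}{1+x}\le\pi_u(X)\le x,\qquad x=Q(u,X). \tag{2}$$
For $u\ne s$, the left inequality is an equality. For $u=s$, we have $\pi_s(X)=1-\prod_{i\in\mathcal S}(1+x_i)^{-1}$ with $\sum_i x_i=x$, which implies (2).

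### B. SIR Model with Isolation

In the isolation model of [1], the infectious period $Z_u$ is the minimum of an exponential recovery time and an independent phase-type isolation time. Let $m_u=E[Z_u]$. For this model, we define $Q$, $\hat\tau_t$, $\hat\lambda$, $g$, $r$, and $\eta$ with $1/m_u$ in place of $\delta_u$.

## III. Converse Bounds without Isolation

### A. A Square-Root Law

We begin with a linear inequality satisfied by the exact infection probabilities.

**Lemma 3.1.** *Let $M\ge0$ have zero diagonal and $\rho(M)<1$, and let $\nu\ge1$. Suppose that a contact graph satisfies*
$$x-\nu x^2\le\pi_u(X)\le x,\qquad x=M(u,X), \tag{3}$$
*for all $u$ and $X$. Fix $t$ and let $h_u=\Pr(u\leadsto t)$. Then, for every $u$,*
$$\bigl(1+\Gamma(M)_{uu}\bigr)h_u-(Mh)_u+\nu\sum_w\bigl(\Gamma(M)_{uw}\bigr)^2h_w\ge(e_t)_u. \tag{4}$$

*Proof.* Let $G=\mathrm{Id}+\Gamma(M)$. We use the following consequence of independence. Fix a set of arcs with distinct tails. The probability that they are all open, and that $w\leadsto t$ along a path using no arc out of those tails, is at most $h_w$ times the product of their $M$-weights.

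In particular, $h_v\le G_{vt}$. Hence $(Mh)_t\le\Gamma(M)_{tt}$, which proves (4) for $u=t$.

Now let $u\ne t$. Let $X$ be the random set of nodes that reach $t$ while avoiding $u$, and let $x=M(u,X)$. The set $X$ is independent of the arcs leaving $u$, so
$$h_u\ge E[x]-\nu E[x^2].$$

If $v\leadsto t$ but $v\notin X$, then an open path from $v$ to $t$ passes through $u$. Summing over its initial segment gives $\Pr(v\in X)\ge h_v-G_{vu}h_u$. Therefore
$$E[x]\ge(Mh)_u-\Gamma(M)_{uu}h_u .$$

If $v,v'\in X$, take an open path from $v$ to $t$. Follow an open path from $v'$ to $t$ until it first meets the former path, say at $w$. The arcs of the three segments $v\leadsto w$, $v'\leadsto w$, and $w\leadsto t$ have distinct tails. Thus
$$\Pr(v,v'\in X)\le\sum_wG_{vw}G_{v'w}h_w .$$
Multiplying by $M_{uv}M_{uv'}$ and summing gives $E[x^2]\le\sum_w(\Gamma(M)_{uw})^2h_w$. These estimates prove (4). ∎

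The error term in (4) involves all pairs of nodes. The next proposition controls it using only the largest entry of the resolvent.

**Proposition 3.2.** *Let $Q\ge0$ have zero diagonal, let $g=\max_{u,v}\Gamma(Q)_{uv}$ be finite, and let $\nu\ge1$. Set*
$$\sigma=\sqrt{\nu g},\qquad\theta=\frac1{(1+\sigma)(1+2\sigma)},\qquad c=(1+2\sigma)^2 .$$
*If a contact graph satisfies (3) with $M=\theta Q$, then $\Pr(u\leadsto t)\ge\Gamma(Q/c)_{ut}$ for all $u\ne t$.*

*Proof.* We may assume $g>0$. Let $q=\theta^2$. Closed walks have length at least two, so $\Gamma(\theta Q)_{uu}\le q\sigma^2$. By the Cauchy–Schwarz inequality,
$$\Bigl(\sum_{j\ge1}\theta^j(Q^j)_{uw}\Bigr)^2\le\Gamma(Q)_{uw}\,\Gamma(qQ)_{uw}\le g\,\Gamma(qQ)_{uw}.$$
Hence (4) implies $F(Q)h\ge e_t$, where
$$F(z)=b-\theta z+\frac{\sigma^2qz}{1-qz},\qquad b=1+q\sigma^2 .$$

Write $1/F(z)=\sum_{j\ge0}f_jz^j$. We show that $f_j\ge c^{-j}$ for $j\ge1$.

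Let $\zeta=\sigma/(1+\sigma)^2\le1/4$. Since $(1+2\sigma)^2\ge8\sigma$, we have $q\sigma^2\le\zeta/8$. From $\theta c=(1+2\sigma)/(1+\sigma)$ and $qc=(1+\sigma)^{-2}$, we obtain
$$F(c)=q\sigma^2-\frac{\sigma}{(1+\sigma)(2+\sigma)}\le\frac\zeta8-\frac\zeta2<0 .$$
Also, $F>0$ on $[0,1]$, and $F(z)\to\infty$ as $z\uparrow1/q$. The quadratic $(1-qz)F(z)$ therefore has two real zeros satisfying
$$1<z_1<c<z_2<1/q .$$
It follows that
$$\frac{1-z/z_1}{F(z)}=\frac1b\Bigl(1+\frac{(1/z_2-q)z}{1-z/z_2}\Bigr)$$
has nonnegative coefficients. Thus $f_0>0$ and $f_{j+1}\ge f_j/z_1\ge f_j/c$. Moreover,
$$cf_1=\frac{c(\theta-q\sigma^2)}{b^2}=\frac{1+\zeta}{b^2}\ge\frac{1+\zeta}{(1+\zeta/8)^2}\ge1 .$$
This proves the claim about $f_j$.

The series of $F$ and $1/F$ have radii of convergence greater than one, and $\rho(Q)<1$. Hence $F(Q)^{-1}=\sum_jf_jQ^j\ge0$, and so
$$h\ge F(Q)^{-1}e_t\ge\Gamma(Q/c)e_t .$$
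∎

**Theorem 3.3.** *Suppose that $JBA-D$ is Hurwitz. Then, for every $t\notin\mathcal S$,*
$$\hat\tau_t\Bigl(\frac{\beta}{(1+2\sqrt g)^2}\Bigr)\le\tau_t(\beta)\le\hat\tau_t(\beta).$$
*The same inequalities hold for $\hat\lambda$ and $\lambda$.*

*Proof.* The upper bound is the union bound over paths. By (2), the process with rates $\theta\beta$ satisfies (3) with $M=\theta Q$ and $\nu=1$. Apply Proposition 3.2 and use $\tau_t(\beta)\ge\tau_t(\theta\beta)$. ∎

**Remark 3.4.** The proof does not use the symmetry of $A$, so it covers directed and weighted networks. It also covers the independent cascade model, with $Q$ formed from the transmission probabilities.

### B. An Exact Constant

On undirected networks, symmetry yields an exact constant. In the next lemma and proposition, $W\ge0$ is a symmetric matrix with zero diagonal on a node set $V$, and $0<r\le1$.

Suppose for now that $\rho(W)<r$. Fix a path $\gamma=(\gamma_0,\dots,\gamma_L)$ with $\gamma_0=s$ and $L\ge1$. The Schur complement of $r\,\mathrm{Id}-W$ onto the nodes of $\gamma$ is a positive definite matrix
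$$H=r\,\mathrm{Id}-K,$$
indexed by $0,\dots,L$. Here $K_{ij}$ is the sum of $r^{1-l}W(\gamma')$ over all walks $\gamma'$ from $\gamma_i$ to $\gamma_j$, of any length $l\ge1$, that have no interior node on $\gamma$. For $0\le i<L$ and $z\ge r$, define
$$y_i=\sum_{j>i}K_{ij},\qquad \Delta(z)=\frac{\det(z\,\mathrm{Id}-W)_{V\setminus\{s\}}}{\det(z\,\mathrm{Id}-W)_{V\setminus\gamma}} .$$

Add the nodes $\gamma_1,\dots,\gamma_L$ to $V\setminus\gamma$ one at a time, in any order. Schur's determinant formula gives
$$\Delta(z)=\prod_{j=1}^L\bigl(z-\ell_j(z)\bigr). \tag{5}$$
Here $\ell_j(z)$ is the sum of $z^{1-l}W(\gamma')$ over closed walks $\gamma'$ at the $j$th added node whose interior lies in the nodes already present. All such walks have length $l\ge2$, so $z\ell_j(z)$ is nonincreasing in $z$.

**Lemma 3.5.** *If $\rho(W)<r\le1$ and $\eta\ge1$, then*
$$\prod_{i=0}^{L-1}(1+\eta y_i)\le\Delta(1+\eta r).$$

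*Proof.* Let $\varepsilon=2\sum_iy_i-rL$. Since $2\sum_iy_i=\operatorname{tr}H-\mathbf 1^\top H\mathbf 1$ and $H_{ii}\le r$, we have $\varepsilon\le r$. In particular, the mean of the $y_i$ is at most $r$.

*Reduction to $\eta=1$.* The function $y\mapsto\log\frac{1+\eta y}{1+y}$ is nondecreasing and concave. Therefore
$$\prod_i(1+\eta y_i)\le\Bigl(\frac{1+\eta r}{1+r}\Bigr)^L\prod_i(1+y_i).$$
By (5), $\Delta(z)/z^L$ is nondecreasing. It thus suffices to treat $\eta=1$.

*Reduction to two pivots.* Let $d_j=r-\ell_j(r)\in(0,r]$. These are the pivots of Gaussian elimination on $H_{\{1,\dots,L\}}$ in the chosen order. Since $\ell_j(1+r)\le\frac r{1+r}\ell_j(r)\le\frac12\ell_j(r)$, formula (5) and the AM–GM inequality give
$$\Delta(1+r)\ge\prod_{j=1}^L\Bigl(1+\frac{r+d_j}2\Bigr),\qquad\prod_i(1+y_i)\le\Bigl(1+\frac r2+\frac{\varepsilon}{2L}\Bigr)^L. \tag{6}$$
If $L=1$, then $\varepsilon\le H_{11}=d_1$, and we are done.

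Let $L\ge2$. Divide both right-hand sides in (6) by $(1+r/2)^L$ and take logarithms. The second becomes at most $\varepsilon/(2+r)$. For the first, we use
$$\log\Bigl(1+\frac{d_j}{2+r}\Bigr)\ge\frac{d_j}{2+2r}\ge\frac34\cdot\frac{d_j}{2+r}.$$
It remains to find an order for which $d_1+d_2\ge4\varepsilon/3$.

*Choice of the order.* Choose distinct $i,j\in\{1,\dots,L\}$ minimizing $\kappa=K_{ij}$, labeled so that $H_{ii}\ge H_{jj}$. Add $\gamma_i$ first and $\gamma_j$ second. Positive definiteness gives $\kappa\le H_{ii}$, so
$$d_1+d_2=H_{ii}+H_{jj}-\kappa^2/H_{ii}\ge H_{ii}+H_{jj}-\kappa .$$
Raise the other $L-1$ diagonal entries of $H$ to $r$. The resulting matrix $H'$ is positive definite and defines a norm by $\|x\|^2=x^\top H'x$. Since $2\sum_l y_l=\operatorname{tr}H'-\|\mathbf 1\|^2$, we have $\varepsilon=H_{ii}+H_{jj}-r-\|\mathbf 1\|^2$. Hence
$$d_1+d_2\ge\varepsilon+(r-\kappa)+\|\mathbf 1\|^2 .$$
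As $\varepsilon\le r$, it suffices to show that $(r-\kappa)+\|\mathbf 1\|^2\ge r/3$.

If $L\ge3$, then $0\le\mathbf 1^\top H_{\{1,\dots,L\}}\mathbf 1\le Lr-L(L-1)\kappa$, so $\kappa\le r/2$.

If $L=2$, then $\|e_0\|^2=r$ and $\|e_1+e_2\|^2\le2(r-\kappa)$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt r\le\|\mathbf 1\|+\sqrt{2(r-\kappa)}\le\sqrt{3\bigl(\|\mathbf 1\|^2+r-\kappa\bigr)} .$$
This completes the proof. ∎

**Proposition 3.6.** *Let $\rho(W)\le r\le1$. Let $\omega$ be a positive vector with $\omega_v/\omega_u\le\eta$ for all $u,v$, and set $M_{uv}=W_{uv}\omega_v/\omega_u$. Suppose that a contact graph satisfies $\pi_u(X)\ge x/(1+x)$, with $x=M(u,X)$, whenever $s\notin X$. Then, for $t\ne s$, the probability $\Pr(s\leadsto t)$ is at least the total weight, under $M/(1+\eta r)$, of the walks from $s$ to $t$ that do not return to $s$.*

*Proof.* By scaling $W$ down and passing to a limit, we may assume $\rho(W)<r$. Let $c=1+\eta r$.

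By Lemma 1.1, it suffices to treat the following contact graph, for which $\pi_u(X)=x/(1+x)$. Each node $u$ has a list of independent instructions. With $N_u=1+M(u,V)$, an instruction is "contact $v$" with probability $M_{uv}/N_u$ and "stop" with probability $1/N_u$. The open arcs are the contacts before the first stop.

*Depth-first search.* Start with a stack containing $s$, and let the top node read its next instruction. A contact with an unvisited node pushes that node, a contact with a visited node is ignored, and a stop pops the stack. For a path $\gamma$ from $s$ to $t$, let $\mathcal E_\gamma$ be the event that the stack equals $\gamma$ when $t$ is first visited. These events are disjoint, and their union is $\{s\leadsto t\}$.

Suppose that the stack is $(\gamma_0,\dots,\gamma_i)$ and that $\gamma_{i+1},\dots,\gamma_L$ are unvisited. Write $u=\gamma_i$. A *round* consists of one instruction of $u$ and the search that it triggers. Call the round *successful* if the instruction is "contact $\gamma_{i+1}$". Call it *decisive* if the instruction is "stop" or the round visits one of $\gamma_{i+1},\dots,\gamma_L$. After a round that is not decisive, the search is again in a state of the same kind.

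Given the past, a round is successful with probability $M_{u\gamma_{i+1}}/N_u$. The lists of unvisited nodes are still unread. A union bound over paths from $u$ to $\{\gamma_{i+1},\dots,\gamma_L\}$ with no interior node on $\gamma$ therefore shows that the round is decisive with probability at most $(1+\eta y_i)/N_u$. Here we used that the factors $\omega_v/\omega_u$ telescope along a path, and that $r\le1$.

A decisive round occurs almost surely. The first one is thus successful with probability at least $M_{u\gamma_{i+1}}/(1+\eta y_i)$. Multiplying over $i$ and applying Lemma 3.5, we get
$$\Pr(\mathcal E_\gamma)\ge\frac{M(\gamma)}{\prod_i(1+\eta y_i)}\ge\frac{M(\gamma)}{\Delta(c)}. \tag{7}$$

*Loop erasure.* Consider the walks from $s$ to $t$ that do not return to $s$ and whose chronological loop erasure is $\gamma$. Each decomposes uniquely into the arcs of $\gamma$ and, for every $j\ge1$, a possibly empty closed walk at $\gamma_j$ avoiding $\gamma_0,\dots,\gamma_{j-1}$. Closed walks have the same weight under $M$ and $W$. Using (5) in the order $\gamma_L,\dots,\gamma_1$, their total weight under $M/c$ is
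$$c^{-L}M(\gamma)\prod_{j=1}^L\bigl(1-\ell_j(c)/c\bigr)^{-1}=\frac{M(\gamma)}{\Delta(c)} .$$
Summing (7) over $\gamma$ proves the proposition. ∎

**Theorem 3.7.** *For every undirected network, all rates, every set of $k$ seeds, and every $t\notin\mathcal S$,*
$$\tau_t(\beta)\ge\frac1{\sqrt k}\;\hat\tau_t\Bigl(\frac{\beta}{\max(1,r)+\eta r}\Bigr).$$
*The same inequality holds for $\lambda$ and $\hat\lambda$.*

*Proof.* The case $r=0$ is trivial. If $r>1$, replace $\beta$ by $\beta/r$ and use monotonicity. We may therefore assume $0<r\le1$.

Let $\omega_u=\sqrt{\beta_u\delta_u}$ and $W^0_{uv}=a_{uv}\sqrt{\beta_u\beta_v/(\delta_u\delta_v)}$. Then $W^0$ is symmetric and $W^0_{uv}\omega_v/\omega_u=a_{uv}\beta_v/\delta_u$, so $\rho(W^0)=r$.

On the merged node set, let $W$ agree with $W^0$ away from $s$. Set $\omega_s=\min_{i\in\mathcal S}\omega_i$, $W_{ss}=0$, and
$$W_{sv}=W_{vs}=k^{-1/2}\sum_{i\in\mathcal S}W^0_{iv}\,\omega_s/\omega_i .$$
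Then $W\le P^\top W^0P$, where $P$ has the orthonormal columns $k^{-1/2}I(0)$ and $e_v$ for $v\notin\mathcal S$. Hence $\rho(W)\le r$.

For $u,v\ne s$, the matrix $M$ of Proposition 3.6 satisfies $M_{uv}=Q_{uv}$ and $M_{sv}=k^{-1/2}Q_{sv}$. By (2), the proposition applies. Each walk that it counts leaves $s$ exactly once, which gives the factor $k^{-1/2}$. ∎

### C. Resource Allocation

The allocation problem of [1] asks for rates $\beta_i\in[\underline\beta_i,\bar\beta_i]$ and $\delta_i\in[\underline\delta_i,\bar\delta_i]$ with total cost at most $\bar C$ and $\lambda\le\bar\lambda$. Its geometric program replaces the last constraint by (1).

Assume that the total cost is a posynomial whose monomials have degree at least $-d$ in $\beta$, where $d\ge0$. The costs in the first numerical example of [1] have $d=1$ once their additive constants are absorbed into $\bar C$.

**Corollary 3.8.** *Let $(\beta^*,\delta^*)$ be any solution of the exact allocation problem, with parameters $g$, $r$, and $\eta$. Consider the geometric program with budget $c^d\bar C$ and lower limits $\underline\beta_i/c$.*

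1. *If $g<\infty$ and $c\ge(1+2\sqrt g)^2$, it is feasible at every control level above $\bar\lambda$.*
2. *If $c\ge\max(1,r)+\eta r$, it is feasible at every control level above $\sqrt k\,\bar\lambda$.*

*Proof.* The allocation $(\beta^*/c,\delta^*)$ meets the modified limits and costs at most $c^d\bar C$. It satisfies the stability condition, by assumption in the first case and because $\rho(Q)\le r<c$ in the second. Theorems 3.3 and 3.7 then give (1). ∎

The intervals for the rates give upper bounds on $r$ and $\eta$ in advance. Infeasibility of the program in the second case therefore certifies that the exact problem has no solution, stabilizing or not.

## IV. Converse Bounds with Isolation

We first check that $\hat\lambda$, as defined in Section II-B, is the bound used in [1].

**Lemma 4.1.** *The inequalities of [1, Proposition 4.4] are feasible if and only if (1) holds.*

*Proof.* Let $Z_u$ have the phase-type representation $(e_1,\Pi'_u)$. Set
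$$\Lambda=\bigoplus_u(\Pi'_u)^\top,\qquad E_1=\mathrm{Id}\otimes e_1,\qquad E_2=\mathrm{Id}\otimes\mathbf 1^\top .$$
The linear system in [1] has state matrix $\mathcal A=\Lambda+E_1JBAE_2$, initial state $E_1I(0)$, and output matrix $-E_2\Lambda$.

We have $-\Lambda^{-1}\ge0$, $E_2E_1=\mathrm{Id}$, and $-E_2\Lambda^{-1}E_1=\operatorname{diag}(m)$. Thus $\mathcal A$ is Hurwitz if and only if $\rho(JBA\operatorname{diag}(m))=\rho(Q)<1$. In that case, a Neumann series gives
$$E_2\Lambda\mathcal A^{-1}E_1=\sum_{j\ge0}\bigl(JBA\operatorname{diag}(m)\bigr)^j .$$
The total output is therefore $k+\hat\lambda$, and [1, Lemma 1.1] completes the proof. ∎

**Theorem 4.2.** *In the model with isolation, let $\nu=\max\bigl(1,\max_uE[Z_u^2]/(2m_u^2)\bigr)$. If $g<\infty$, then*
$$\hat\tau_t\Bigl(\frac\beta{(1+2\sqrt{\nu g})^2}\Bigr)\le\tau_t(\beta)\le\hat\tau_t(\beta)\qquad(t\notin\mathcal S).$$
*If the isolation times are Erlang, then the inequalities of Theorem 3.3 (when $g<\infty$) and Theorem 3.7 hold unchanged.*

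*Proof.* We have $\pi_u(X)=1-E[e^{-Y}]$, where $Y$ is a nonnegative linear combination of infectious periods with mean $x=Q(u,X)$. Minkowski's inequality gives $E[Y^2]\le2\nu x^2$. Since $y-y^2/2\le1-e^{-y}\le y$, condition (3) holds with $M=Q$. It likewise holds with $M=\theta Q$ for the rates $\theta\beta$. The first claim follows as in Theorem 3.3.

Exponential and Erlang survival functions satisfy $\Phi(a+b)\le\Phi(a)\Phi(b)$. So does their product $\Phi$, which is the survival function of $Z_u$. For $x>0$, let $\psi=\int_0^\infty e^{-xa}\Phi(a)\,da$. Multiplying the inequality by $xe^{-xa}$ and integrating over $a,b\ge0$ gives $m_u-\psi\le m_ux\psi$. Hence
$$1-E[e^{-xZ_u}]=x\psi\ge\frac{m_ux}{1+m_ux}.$$
This proves (2). Apart from monotonicity in $\beta$, that is the only property of the contact graph used in Theorems 3.3 and 3.7. ∎

To obtain a geometric program with isolation, [1] makes a further monomial approximation. Theorem 4.2 does not account for the loss in that step.

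## V. Extremal Examples

We now show that the loss in Section III is shared by all bounds of this convex type. Fix a network and its rates. A *convex bound* is a function $U:(0,1]\to(0,\infty]$ such that $U(\theta)\ge\lambda(\theta\beta)$ and $\log U$ is convex in $\log\theta$. By Section I-A, this includes the best level certified by any geometric program that has the rates among its variables, however many auxiliary variables it uses.

We say that $U$ has *slack* $c\ge1$ if
$$U(\theta/c)\le\lambda(\theta\beta)\qquad\text{for all }\theta\in(0,1].$$
Since $\lambda$ is monotone, slack $c$ implies every larger slack. Scaling $\beta$ down does not increase $g$ or $r$ and does not change $\eta$. Hence the linear bound has slack $(1+2\sqrt g)^2$ when $g<\infty$, and slack $1+\eta r$ when $k=1$ and $r\le1$.

**Lemma 5.1.** *Consider a family of networks with rates, each admitting a convex bound with slack $c$. Let $\phi$ be obtained from their functions $\theta\mapsto\lambda(\theta\beta)$ by multiplying by positive constants and taking pointwise limits. If $\phi(\theta)/\theta^l\to1$ as $\theta\to0$, then $c^l\ge1/\phi(1)$.*

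*Proof.* For $\alpha,\theta\in(0,1)$, convexity gives
$$\lambda(\theta^\alpha\beta/c)\le U(\theta^\alpha/c)\le U(\theta/c)^\alpha\, U(1/c)^{1-\alpha}\le\lambda(\theta\beta)^\alpha\lambda(\beta)^{1-\alpha}.$$
This inequality is preserved by positive multiples and by limits, so $\phi(\theta^\alpha/c)\le\phi(\theta)^\alpha\phi(1)^{1-\alpha}$. Divide by $\theta^{\alpha l}$ and let $\theta\to0$ to get $c^{-l}\le\phi(1)^{1-\alpha}$. Then let $\alpha\to0$. ∎

**Theorem 5.2.** *The following hold for undirected networks with one seed.*

1. *For all $r>0$ and $\eta\ge1$, there is a network with these parameters on which every convex bound needs slack at least $1+\eta r$.*
2. *For every $g_0>0$, there is a network with $g\le g_0$ on which every convex bound needs slack at least $1+\max(g_0,\sqrt{g_0}/4)$.*

*Proof.* Take a single edge with seed $1$, and set $\delta_1=\delta_2=1$, $\beta_1=r/\eta$, and $\beta_2=\eta r$. This network has parameters $r$, $\eta$, and $g=\eta r$, and $\lambda(\theta\beta)=g\theta/(1+g\theta)$. Lemma 5.1 with $\phi(\theta)=\theta/(1+g\theta)$ gives $c\ge1+g$. This proves the first claim, and also the second when $g_0\ge1/16$.

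Now let $g_0<1/16$. Set $N=\lfloor1/g_0\rfloor+1$ and $L=\lceil4\sqrt N\rceil$. Then
$$1/N<g_0,\qquad L+1\le5/\sqrt{g_0}.$$

*Construction.* Layer $0$ consists of the seed. Layers $1,\dots,L$ have $N$ nodes each, and consecutive layers among $0,\dots,L$ are completely joined. Each node of layer $L$ has $R$ private leaves, which form layer $L+1$. In layer $j$, set $\delta=T^j$ and $\beta=T^{j-1}/N$.

The entries of $Q$ equal $1/N$ on forward arcs and are at most $T^{-2}/N$ on backward arcs. As $T\to\infty$, the matrix $Q$ tends to a nilpotent matrix with $g=1/N$. Thus, for each $R$, we have $g\le g_0$ for all large $T$.

In the limiting process with rates scaled by $\theta$, let $X_j$ be the number of nodes ever infected in layer $j$, and let $\mu_j(\theta)=E[X_j]$. Letting $T\to\infty$ and then $R\to\infty$ gives
$$\frac NR\,\lambda(\theta\beta)\longrightarrow\phi(\theta)=\frac{\theta\,\mu_L(\theta)}{1+\theta/N}.$$
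The linear bound on $\mu_L(\theta)$ is $\theta^L$, and $g\to0$ as $\theta\to0$. Theorem 3.3 and Remark 3.4 therefore give $\phi(\theta)/\theta^{L+1}\to1$.

*The value at $\theta=1$.* For $j<L$,
$$E[X_{j+1}\mid X_j]=N\bigl(1-(1+1/N)^{-X_j}\bigr)\le N\bigl(1-e^{-X_j/N}\bigr)\le\frac{X_j}{1+X_j/(2N)} .$$
A node in such a layer makes $i$ contacts with the next layer with probability $2^{-i-1}$. Hence $X_j$ is dominated by generation $j$ of the critical geometric branching process, which is nonempty with probability $1/(j+1)$. Jensen's inequality, conditional on $X_j>0$, gives
$$\mu_{j+1}\le\frac{\mu_j}{1+(j+1)\mu_j/(2N)} .$$
Taking reciprocals and summing from $\mu_0=1$, we obtain
$$\frac1{\phi(1)}\ge\frac1{\mu_L(1)}\ge1+\frac{L(L+1)}{4N}\ge5. \tag{8}$$

Suppose that all of these networks with $g\le g_0$ admitted convex bounds with slack $c=1+\sqrt{g_0}/4$. Lemma 5.1 would give $c^{L+1}\ge5$. But $c^{L+1}\le e^{5/4}<5$, a contradiction. ∎

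**Remark 5.3.** The rescaling of the rates in Theorem 3.3 cannot be replaced by a prefactor depending on $g$. In the layered network, keep $N$ fixed and take $L$ large. By (8), the ratio $\hat\lambda/\lambda$ can be made arbitrarily large while $g$ stays close to $1/N$.

The prefactor $k^{-1/2}$ in Theorem 3.7 has the right order for fixed $r$. On a star of identical agents whose $k$ leaves are the seeds, $\hat\lambda(\beta/c)=r\sqrt k/c$, whereas $\lambda\le1$.

**Remark 5.4.** For the linear bound itself, the square root already appears with identical agents. The component of a given node in the random graph $G(n,1/n)$ has expected size at most $c_0n^{1/3}$ for an absolute constant $c_0$ [13].

Take the complete graph with one seed and $\beta/\delta=(1-\epsilon)/(n-2)$, where $\epsilon=n^{-1/3}/(4c_0)$. Then $g=\beta/(\delta\epsilon)=\Theta(n^{-2/3})$. For large $n$, comparison with independent arcs of probability $1/n$ through Lemma 1.1 gives $\lambda\le1/(4\epsilon)$. On the other hand, $\hat\lambda(\beta/c)\ge(1-\epsilon)/(c-1+\epsilon)$. Thus $\hat\lambda(\beta/c)\le\lambda(\beta)$ requires $c-1\ge\epsilon=\Theta(\sqrt g)$.

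## VI. Conclusion

We have shown that the linear bound of Ogura and Preciado is also a lower bound on the exact SIR process after an explicit rescaling of the infection rates. Under their stability condition, the best worst-case slack of a convex bound is $1+\Theta(\sqrt g+g)$, and the linear bound attains this order. With one seed and $r\le1$, the best worst-case slack is exactly $1+\eta r$, and the linear bound attains it. Larger geometric programs can help on particular networks, but cannot improve these worst-case guarantees beyond the constant in the first. The optimal coefficient of $\sqrt g$ as $g\to0$, which lies between $1/4$ and $4$, remains open.
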